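# Online Reinforcement Learning in Lumpable MDPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study episodic reinforcement learning with $H$ layers, $S$ states per layer and $A$ actions, where each layer splits into $M$ unknown blocks of states with identical rewards and transitions. For contextual bandits, this structure reduces the regret over $K$ episodes from $\sqrt{SAK}$ to $\sqrt{M(S+A)K}$. The case of controlled transitions was left open. We show that it is governed by the state coverability $C\le\min\{S,MA\}$. We prove a lower bound of $\Omega(\sqrt{M(S+CA)K})$ and give a polynomial time algorithm with regret $\tilde O(H^3\sqrt{M(S+CA)K}+H^6S^2A)$. It needs no separation, reachability assumption or simulator. For fixed $M,H$ and large $K$, the minimax regret is therefore $\tilde\Theta(\sqrt{(S+A\min\{S,A\})K})$ for lumpable MDPs and $\tilde\Theta(\sqrt{(S+A)K})$ for tabular block MDPs. We also show that, unlike in bandits, some additive term is unavoidable.

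## 1 Introduction

Regret guarantees in tabular reinforcement learning (RL) grow with the number $SA$ of state-action pairs, because every pair may behave differently. In applications, many states are copies of one another. A tutoring system may distinguish thousands of student records and offer thousands of exercises, while the response to an exercise depends only on one of a few unobserved levels of understanding. Such a Markov decision process (MDP) is called *lumpable*: its states fall into $M$ blocks, and states in one block behave identically. A learner that knew the blocks would pay for only $MA$ pairs. It is less clear what can be saved when the blocks must be learned.

The answer is known for contextual bandits, where actions do not affect states. Lee et al. (2023) obtained regret $\tilde O(\sqrt{M^3(S+A)K})$. Lu and Zhang (2026) improved this to the optimal $\tilde O(\sqrt{M(S+A)K})$ and posed the extension to lumpable MDPs whose transitions depend on the state and action. Existing results for such MDPs assume well-separated blocks, use a simulator, or pay for all $SA$ pairs. To our knowledge, the best guarantee without extra assumptions is still the bound $\tilde O(\sqrt{H^3SAK})$ that ignores the blocks (Azar et al., 2017; Zhang et al., 2024). This leaves two questions:

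- *Does the additive dependence $S+A$ survive when actions influence the next state? If not, what replaces it?*
- *Can a polynomial time algorithm attain the optimal dependence when blocks may be arbitrarily similar and states cannot be visited on demand?*

For the first question, $S+A$ must be replaced by $S+CA$. Here $C$ is the state coverability, which counts roughly how many different regions of a layer the learner can steer to. It equals $1$ for contextual bandits and is at most $M$ for block MDPs. In a lumpable MDP it can be of order $A$, which produces an $A^2$ term with no counterpart in bandits.

For the second question, we give an algorithm, LumpRL, whose leading regret term matches the lower bound in $M,S,A,C$ and $K$ up to logarithms. It is not told $C$. Its dependence on $H$ and its additive term are not claimed to be tight.

The starting point is an idea of Nguyen and Mehta (2023) for multi-task RL. They compare empirical models of a few fully explored tasks to discover a small *distinguishing set*, and classify later tasks by sampling that set alone. We treat each state as a task. At most $M-1$ distinguishing actions are discovered, so classifying a state costs $M$ measurements instead of $A$.

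### Overview of Techniques

- Section 3 gives two lower bounds. The first hides a good action in a state that can be reached only by another hidden action. The second hides an action that can be recognized only through repeated next states.
- Section 4 presents LumpRL. No state is visited often enough to be explored fully, so states test random actions and pool the results. A disagreement reveals a distinguishing action. Since blocks are not separated, we cut clusters where few states lie near the cut and postpone those states. To reach states cheaply, we plan with estimated *suboptimality gaps* instead of rewards. Such planning only has to be accurate up to a constant factor, so the $SA$ unknown transition rows cost only an additive term.

Section 2 fixes the model. Related work is discussed in Appendix A, and complete proofs are in Appendices B and C.

## 2 Problem Setup

The MDP has disjoint layers $\mathcal S_1,\dots,\mathcal S_H$, each with at most $S$ states, and $A$ actions. Action $a$ in state $s\in\mathcal S_h$ gives a random reward in $[0,1]$ and, if $h<H$, a next state in $\mathcal S_{h+1}$ drawn from $P(\cdot\mid s,a)$. Rewards and transitions are unknown. We take $\mathcal S_1=\{s_1\}$, since a random initial state can be modelled by one extra layer.

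Write $V^\pi,Q^\pi$ for the value functions of a policy $\pi$, and $V^*,Q^*$ for those of an optimal policy $\pi^*$. Let $d_\pi(s)$ be the probability that $\pi$ visits $s$. For a function $\phi$ of states or state-action pairs, let

$$\mathbb E_\pi[\phi]=\mathbb E\sum_{h=1}^H\phi(s_h,a_h),\qquad R(\pi)=V^*(s_1)-V^\pi(s_1)=\mathbb E_\pi[V^*-Q^*].$$

Every policy has a Markov policy with the same occupancies, so statements about $\mathbb E_\pi$ need only be proved for Markov policies. The regret over $K$ episodes is

$$\mathrm{Regret}(K)=KV^*(s_1)-\mathbb E[\text{total reward}].$$

**Definition 1 ($M$-lumpability).** The MDP is *$M$-lumpable* if each layer has a partition into at most $M$ blocks such that, for every action, states in the same block have the same mean reward and the same next-state distribution. It is a *block MDP* if, moreover, each block $B$ has a distribution $q_B$ on its states with $P(s'\mid s,a)=P(B\mid s,a)\,q_B(s')$ for all $s'\in B$.

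The learner knows $M\le S$ but not the partitions.

**Definition 2 (State coverability).** $C=\max_h\sum_{s\in\mathcal S_h}\max_\pi d_\pi(s)$.

The product $CA$ is the coverability coefficient of Xie et al. (2023).

### 2.1 The range of the coverability

We make no assumption on $C$, because lumpability already bounds it. A layer has at most $MA$ distinct transition rows, and $d_\pi(s')$ is at most the sum of their entries at $s'$. Hence $C\le\min\{S,MA\}$. In a block MDP, $d_\pi(s')\le q_B(s')$ for $s'\in B$, so $C\le M$. A context-lumpable bandit is the case $H=2$, $C=1$.

## 3 Minimax and Few-Episode Lower Bounds

We begin with the price of controlled transitions.

**Lemma 3 (Minimax lower bound).** Let $M,C$ be integers with $2\le M\le A$, $1\le C\le A$ and $MC\le S$. Let $H\ge3$ and $K\ge M\max\{S,CA\}$. For every learner, there is an $M$-lumpable MDP with coverability at most $C$ on which

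$$\mathrm{Regret}(K)\ge\tfrac1{64}\sqrt{M(S+CA)K}.$$

For $M=2$ and $C=1$, it can be taken to be a block MDP.

*Proof (Sketch).* One instance has $S$ random states, each with its own best action among $M$. In another, the learner enters one of $M-1$ random branches, chooses one of $C$ states, and then chooses an action. Only one state per branch differs from the rest, yet each branch is a bandit with $CA$ arms. ∎

The bandit bound of Lu and Zhang (2026) holds for every $K$ without an additive term. The next lemma rules this out for MDPs, even when $C\le2$.

**Lemma 4 (Few-episode lower bound).** Let $k\ge1$ be an integer, $S\ge16k^3$, $A\ge16k$ and $K=\lfloor Ak/16\rfloor$. Every learner has $\mathrm{Regret}(K)\ge 3K/4$ on some block MDP with $M=H=2$.

*Proof (Sketch).* One action leads to a uniform state in a hidden block, and all others lead to a uniform state in the whole layer. These look alike until the special action returns the same state twice. ∎

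For $A=S$, Lemma 4 gives regret $\Omega(S^{4/3})$ at a value of $K$ for which $\sqrt{(S+A)K}=O(S^{7/6})$.

**Remark 5.** A weaker notion, bisimulation, asks only that states in a block have equal rewards and equal probabilities of entering each *block*. It gives no worst-case saving. Take a deterministic $A$-ary tree with $S$ leaves and one slightly better leaf-action pair, as in the standard lower bounds (Domingues et al., 2021). Each layer has at most two classes: the node on the path to the special leaf, and the rest. Yet the problem is a bandit with $SA$ arms.

## 4 Non-Asymptotic Upper Bounds

LumpRL works in phases of doubling size $n$. It maintains costs $D(s,a)\in[0,H]$ that estimate how suboptimal each action is, with $\min_aD(s,a)=0$ at every state. A phase first finds a cheap policy $\mu$ that visits the relevant states often. It then clusters the states layer by layer, from last to first. This produces a deterministic policy $\hat\pi$ and more accurate costs $D'$.

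Throughout, $L=\lceil c\ln(2SAHK)\rceil$ for a large absolute constant $c$. The lemmas of this section hold on one event of probability at least $1-1/K$, defined in Appendix C.

> **Algorithm 1: LumpRL**
>
> Set $D\equiv0$. For $n=1,2,4,\dots$, until $K$ episodes have been played:
>
> 1. Run Cover$(D,0,n)$. Let $w(s)$ be the largest probability of reaching $s$ in its final model $P^-$.
> 2. Set $\kappa(s)=M(1+Aw(s))$. Let $\varepsilon$ be the smallest number of the form $H2^j$, $j\in\mathbb Z$, with $\varepsilon\ge\sqrt{H\sum_s\kappa(s)/n}$. Set $x(s)=576H^2L^6\kappa(s)/\varepsilon$.
> 3. Run Cover$(D,x,n)$ to obtain $\mu$, $N$ and $u$. The *levels* are those of $H/2,H/4,\dots$ that are at least $\varepsilon$. Let $\ell(s)$ be the smallest level that is at least $u(s)$, or $H$ if there is none.
> 4. For $h=H,\dots,1$ and each value $\ell$, let $U=\{s\in\mathcal S_h:\ell(s)=\ell\}$. While $U\neq\emptyset$, run Cluster$(U,\ell)$ and delete from $U$ the states it settles.
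> 5. Set $D\leftarrow D'$.

### 4.1 The Exploration Algorithm

A state needs $x(s)/\Delta$ visits to be processed at accuracy $\Delta$. Given visit counts $N$ and empirical transitions $\hat P$, define

$$u(s)=\min\Big\{H,\frac{x(s)}{N(s)}\Big\},\qquad z(s,a)=\min\Big\{1,\frac{8HSL}{N(s,a)}\Big\},$$

$$P^-(s'\mid s,a)=\frac{\big(\hat P(s'\mid s,a)-3HL/N(s,a)\big)_+}{1+1/(4H)}.$$

When the relevant count is zero, set $u=H$, $z=1$ and $P^-=0$. Write $\mathbb E^-_\pi$ for expectations under $P^-$, where missing probability mass ends the episode.

**Lemma 6.** We have $P^-\le P$. Moreover, for every Markov policy $\pi$ and every $\phi$ with values in $[0,\phi_{\max}]$,

$$\mathbb E^-_\pi[\phi]\le\mathbb E_\pi[\phi]\le3\,\mathbb E^-_\pi[\phi+H\phi_{\max}z].$$

> **Algorithm 2: Cover$(D,x,n)$**
>
> Start from zero counts. In each episode $t=1,\dots,n$:
>
> 1. Compute $P^-$ and the bonus $b_t=u+3H^3z$ from the current counts.
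> 2. Play a Markov policy $\pi_t$ maximizing $\mathbb E^-_\pi[3000\,b_t-D]$, and update the counts.
>
> Return the uniform mixture $\mu$ of $\pi_1,\dots,\pi_n$ and the final $N,u,z,P^-$.

The next lemma says that $\mu$ is cheap, and that any policy visiting under-sampled states is expensive.

**Lemma 7.** Let $\beta=\big(2L\sum_sx(s)+64H^5S^2AL^2\big)/n$. The output of Cover satisfies

$$\mathbb E_\mu[D]\le10^4\beta,\qquad \mathbb E_\pi[u+H^2z]\le\frac{\mathbb E_\pi[D]}{1000}+3\beta\quad\text{for every }\pi.$$

### 4.2 The Clustering Algorithm

When layer $h$ is processed, $\hat\pi$ is already fixed on all later layers. Thus $Q^{\hat\pi}(s,\cdot)$ is defined on layer $h$, and by lumpability it depends only on the block of $s$.

At level $\Delta$, let $\delta=\Delta/(12L^2)$. A *measurement* of $(s,a)$ is the average of $m=\lceil H^2L/\delta^2\rceil$ returns, each obtained by playing $a$ at $s$ and then following $\hat\pi$.

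A batch of measurements is collected in a *pass*. Each episode of a pass draws a policy from $\mu$ and follows it to layer $h$. If the state reached has an unfinished measurement, the learner collects one return for it. Otherwise it keeps following the drawn policy. The pass ends when the batch is complete.

> **Algorithm 3: Cluster$(U,\ell)$**
>
> Start with the single cell $U$, in which every action is active. For $\Delta=H/2,H/4,\dots,\ell$ (no iterations if $\ell=H$):
>
> 1. **Sample.** Discard old records. Each remaining state $s$ draws $q(s)=\lceil L\kappa(s)\Delta/\varepsilon\rceil$ independent uniform actions. In one pass, measure at $s$ those that are active in its cell. The results are the *records* of $s$.
> 2. **Split.** While some cell holds two records of one action $a$ that differ by more than $\Delta$:
>    - In one pass, obtain a measurement $y(s)$ of $a$ at every state of the cell. The two conflicting states use their records.
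>    - One of these two has a value $y_0$ more than $\Delta/2$ away from a median of $y$. Negate $y$ if necessary so that $y_0$ lies below the median.
>    - Let $n_j=\#\{s:y(s)\le y_0+6\delta j\}$. Choose $j\in\{0,\dots,L^2-1\}$ with $n_{j+1}\le(1+1/L)n_j$, and set $\theta=y_0+6\delta j+3\delta$.
>    - *Mark* the states with $y(s)\in(\theta-3\delta,\theta+3\delta]$. Remove those with $y(s)\in(\theta-\delta,\theta+\delta]$, together with their records. Cut the cell at $\theta$. Both parts inherit its active set.
> 3. **Eliminate.** In each cell, estimate each recorded action by any one of its records. Deactivate actions whose estimate is more than $5\Delta$ below the largest.
> 4. Remove all marked states.
>
> *Settle* each remaining state $s$. Let $\hat\pi(s)$ be any active action. Set $D'(s,a)$ to the level at which $a$ was deactivated, or to $0$ if it is still active.

The actions used in step 2 form the distinguishing set. A block of small weight may go unnoticed. The function $e$ below accounts for the resulting error.

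**Lemma 8.** Let $g(s,a)=\max_{a'}Q^{\hat\pi}(s,a')-Q^{\hat\pi}(s,a)$. A call of Cluster$(U,\ell)$ makes at most $M-1$ splits and settles at least half of $U$. There is a function $e:U\to[0,H]$ with $\sum_{s\in U}w(s)e(s)\le\varepsilon$ such that:

(a) every pair measured at level $\Delta$ has $g(s,a)\le18(\Delta+e(s))$;

(b) every settled state $s$ and every action $a$ satisfy

$$D'(s,a)-e(s)\le g(s,a)\le18\big(D'(s,a)+\ell+e(s)\big).$$

Together, Lemmas 7 and 8 keep the costs comparable to true suboptimality. Define

$$\alpha(n)=L^7\Big(H^2\sqrt{\frac{M(S+CA)}{n}}+\frac{H^5S^2A}{n}\Big).$$

**Lemma 9.** There is an absolute constant $c_1$ such that, with $\rho=c_1\alpha(n)$, every policy $\pi$ satisfies at the start of phase $n$

$$R(\pi)\le22\,\mathbb E_\pi[D]+\rho,\qquad \mathbb E_\pi[D]\le2R(\pi)+\rho.$$

This leads to the main result.

**Theorem 10.** On every $M$-lumpable MDP with state coverability $C$, LumpRL has

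$$\mathrm{Regret}(K)=\tilde O\Big(H^3\sqrt{M(S+CA)K}+H^6S^2A\Big).$$

Now apply the bounds of Section 2.1, and Lemma 3 with two blocks and $C=\min\{A,\lfloor S/2\rfloor\}$ or $C=1$.

**Corollary 11.** Fix $M\ge2$ and $H\ge3$. For $S\ge M$, $A\ge2$ and $K\ge S^4A^2$, the minimax regret is

$$\tilde\Theta\Big(\sqrt{(S+A\min\{S,A\})K}\Big)\ \text{ for $M$-lumpable MDPs},\qquad \tilde\Theta\Big(\sqrt{(S+A)K}\Big)\ \text{ for block MDPs}.$$

Thus an unknown lumping gives no worst-case gain when $S\le A$. When $S\ge A^2$, it removes the dependence on the number of actions from the leading term.

**Time Complexity.** An episode of Cover solves one dynamic program in $O(HS^2A)$ time. Computing $w$ takes one such program per state. All remaining steps sort and compare records, so the total time is polynomial in $S,A,H,K$.

## 5 Conclusion

We determined the minimax regret of lumpable MDPs and tabular block MDPs, up to logarithmic factors, for fixed $M,H$ and large $K$. A small distinguishing set lets each state pay for $M$ actions instead of $A$, while the search for that set is paid once per reachable region. The optimal dependence on $H$ remains open. So does the additive term for block MDPs, which for $A=S$ lies between $S^{4/3}$ and $S^3$.

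## Appendix A. Related Work

**Lumpable bandits.** These are the closest results. Lee et al. (2023) assign random arms to contexts, split a cluster when two estimates disagree, and eliminate arms within clusters. Algorithm 3 follows that outline. Their splits need accuracy $\Delta/M$, which we avoid by postponing states near the cut. Testing a number of arms proportional to $\Delta/\varepsilon$ at level $\Delta$ appears in Lu and Zhang (2026). Both papers rely on contexts arriving from a fixed distribution.

**Unknown state abstractions.** Ortner (2013) aggregates states online, with regret bounds that still depend on all state-action pairs. Azizzadenesheli et al. (2016) and Jedra et al. (2023) recover the blocks under rank, regularity or separation conditions. Guarantees for general block MDPs (Du et al., 2019; Mhammedi et al., 2023) multiply a power of $A$ by the log-size of a decoder class, which is of order $S\log M$ here. Sam et al. (2023) obtain sample complexity linear in $S+A$ for low-rank MDPs, using a simulator and regularity conditions on the low-rank structure.

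**Borrowed techniques.** Backward policy construction from rollouts is due to Bagnell et al. (2003). The two-sided induction of Lemma 9 follows Agarwal et al. (2014) and Simchi-Levi and Xu (2022). The choice of cut is a one-dimensional form of region growing (Leighton and Rao, 1999). The $(1+1/H)$ recursion in Lemma 6 is standard (Azar et al., 2017).

## Appendix B. Proofs of the lower bounds

We use the following bound from Auer et al. (2002, proof of Theorem A.2). Suppose one of $k$ Bernoulli arms, chosen uniformly, has mean $1/2+\eta$ with $\eta\le1/4$, and the others have mean $1/2$. Then the expected regret of any learner over $n$ rounds is at least $\eta n(1-1/k-\eta\sqrt{2n/k})$.

**Proof of Lemma 3.** Consider $p$ independent such bandits with $k\ge2$, and let each episode present a uniformly random one. Suppose $K\ge pk$, and let bandit $i$ appear $n_i$ times. By Jensen's inequality,

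$$\mathbb E\sum_in_i^{3/2}=K\,\mathbb E\sqrt{1+\mathrm{Bin}(K-1,1/p)}\le K\sqrt{2K/p}.$$

Condition on the order of presentation and apply the cited bound to each bandit. With $\eta=\frac18\sqrt{pk/K}$, the regret is at least

$$\eta K\Big(\frac12-2\eta\sqrt{\frac K{pk}}\Big)=\frac{\sqrt{pkK}}{32}.$$

We embed this problem in two ways. Unused layers have one state and zero reward.

In the first embedding, every action at $s_1$ leads to a uniform state among $S$. Each of these states is an $M$-armed bandit, and actions beyond the $M$th are copies of the $M$th. Grouping states by their best arm gives a block MDP with at most $M$ blocks and coverability $1$. Here $pk=MS$.

In the second, every action at $s_1$ leads to a uniform branch $i\in[M-1]$. Action $a$ in branch $i$ leads to state $(i,\min\{a,C\})$. The $CA$ third-layer pairs of each branch are the arms of one bandit. The third layer has $M-1$ special states and all its other states are identical, so the MDP is $M$-lumpable. Its coverability is $C$, and $pk=(M-1)CA$. For $M=2$ and $C=1$, it has one state per layer and is a block MDP.

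The larger of the two values of $pk$ is at least $M(S+CA)/3$, which gives the claim. ∎

**Proof of Lemma 4.** Independently choose a uniform set $Z$ of $8k^2$ states in the second layer and two uniform actions $a_1,a_2$. At $s_1$, action $a_1$ leads to a uniform state of $Z$, and every other action leads to a uniform state of the layer. The only nonzero reward is $1$, for playing $a_2$ in $Z$. This is a block MDP with blocks $Z$ and its complement, and $V^*(s_1)=1$.

Draw $X_1,\dots,X_k$ independently and uniformly from $Z$, and $Y_1,\dots,Y_K$ from the whole layer. Define an auxiliary run in which all rewards are zero. For $i\le k$, the $i$th play of $a_1$ at $s_1$ leads to $X_i$. Every other episode $t$ leads to $Y_t$. The real run can be coupled to agree with this run unless $a_1$ is played more than $k$ times at $s_1$, or $a_2$ is played in $Z$.

The $X_i$ are distinct with probability at least $15/16$, and are then uniform over distinct tuples. The same is true of $k$ independent uniform states of the layer, so the two laws are within total variation $1/16$. Under the second law, the learner's actions are independent of $a_1$. By Markov's inequality, the first exception has probability at most $1/16+K/(Ak)\le1/8$.

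The auxiliary run and $Z$ are independent of $a_2$. The run visits $Z$ at most $k+8k^2K/S$ times in expectation. Hence the second exception has probability at most $k/A+k^3/(2S)\le1/8$.

With probability at least $3/4$, the learner therefore earns nothing. ∎

## Appendix C. Proofs of the upper bounds

Let all phases with $n\le K$ run to completion. They contain the first $K$ episodes. The good event consists of the following statements.

**(E1)** In each run of Cover, at all times, $|\hat P-P|\le\sqrt{2PL/N(s,a)}+L/N(s,a)$ for every entry with $N(s,a)\ge1$. This is Bernstein's inequality.

**(E2)** In each run of Cover,

$$\sum_t\mathbb E_{\pi_t}[b_t]\le2\sum_{t,h}b_t(s^t_h,a^t_h)+8H^4L,\qquad N(s)\le2nd_\mu(s)+L\ \text{ for all }s.$$

These are martingale Chernoff bounds. The first uses that the bonuses of one episode sum to at most $4H^4$.

**(E3)** Every measurement is within $\delta$ of $Q^{\hat\pi}(s,a)$. This is Hoeffding's inequality, since $\hat\pi$ is fixed on later layers before a pass starts.

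**(E4)** Let $U_\Delta$ be the set of states remaining at the start of level $\Delta$. Call a block $B$ *heavy* at that level if $\Delta\sum_{s\in B\cap U_\Delta}w(s)\ge\varepsilon/M$. For every heavy block, each action is drawn by some state of $B\cap U_\Delta$. Indeed, these states make at least $LA$ fresh draws.

**(E5)** Let $j\in\{1,M\}$. A pass that requests at most $N(s)/j$ returns at each state, and only at states with $N(s)\ge8ML$, ends within $9n/j$ episodes. Indeed, for such states (E2) gives

$$N(s)\le4nd_\mu(s).\tag{1}$$

So $\lceil8n/j\rceil\le9n/j$ episodes visit $s$ at least $2N(s)/j\ge16L$ times in expectation, and a Chernoff bound applies.

There are polynomially many individual statements in $S,A,H,K$, and each fails with probability at most $2e^{-L}$. For large $c$, all hold with probability at least $1-1/K$. We also take $c$ large enough that $L\ge2+2\log_2(SK)$.

**Proof of Lemma 6.** Write $N=N(s,a)\ge1$. By (E1) and the AM-GM inequality, $|\hat P-P|\le P/(4H)+3HL/N$. Rearranging gives

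$$P^-\le P\le(1+1/H)P^-+8HL/N.$$

The left inequality also holds for $N=0$, and it gives $\mathbb E^-_\pi[\phi]\le\mathbb E_\pi[\phi]$.

Let $W\le H\phi_{\max}$ be the value function of $\pi$ for reward $\phi$ in the true MDP. The right inequality and the trivial bound $PW\le H\phi_{\max}$ give

$$PW\le(1+1/H)P^-W+H\phi_{\max}z.$$

Unroll this over the layers and use $(1+1/H)^H\le3$. ∎

**Proof of Lemma 7.** A state is visited at most once per episode, and $1+\ln n\le L$. So the realized values of $u$ at state $s$ sum to at most $H+Lx(s)$, and those of $z$ at a pair sum to at most $9HSL^2$. There are at most $HS$ states and $HSA$ pairs. By (E2),

$$\frac1n\sum_t\mathbb E_{\pi_t}[b_t]\le\beta.\tag{2}$$

Fix an episode $t$, let $\mathbb E^-$ refer to its model, and let $u,z$ denote the final values. These are at most their values in episode $t$. Lemma 6 with $\phi=u+H^2z\le2H^2$ gives $\mathbb E_\pi[u+H^2z]\le3\mathbb E^-_\pi[b_t]$. Hence

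$$1000\,\mathbb E_\pi[u+H^2z]-\mathbb E_\pi[D]\le\mathbb E^-_\pi[3000b_t-D]\le\mathbb E^-_{\pi_t}[3000b_t-D]\le3000\,\mathbb E_{\pi_t}[b_t].$$

Averaging over $t$ and using (2) proves the second claim.

Some policy has zero cost at every state, so the maximized objective is nonnegative. Thus $\mathbb E^-_{\pi_t}[D]\le3000\,\mathbb E^-_{\pi_t}[b_t]$. Lemma 6 with $\phi=D\le H$ then gives $\mathbb E_{\pi_t}[D]\le9001\,\mathbb E_{\pi_t}[b_t]$. Averaging proves the first claim. ∎

**Proof of Lemma 8.**

*Settled states.* The index $j$ in step 2 exists, since otherwise $n_{L^2}>(1+1/L)^{L^2}\ge2^L>S$. Since $6\delta L^2=\Delta/2$, all values counted by $n_{L^2}$ lie strictly below the median. Hence both new cells are nonempty, and the lower one has at most half the size of the old cell.

A split marks at most $n_j/L$ states. Charge $1/L$ to each of the $n_j$ lowest states. A state's cell at least halves whenever the state is charged, so its total charge is at most $(\log_2S)/L\le1/2$. Thus at most half of $U$ is ever marked.

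*Blocks are not cut.* By (E3), values from one block differ by at most $2\delta$. Retained values on opposite sides of a cut differ by more than $2\delta$. So the remaining states of a block always share a cell. The sum over nonempty cells of (number of blocks meeting the cell, minus one) starts at most at $M-1$. It never increases, and it drops at every split. This bounds the number of splits.

Moreover, if a split leaves $s$ unmarked, then no state of its block is removed in that split.

*A heavy level.* Suppose that $s\in B\cap U_\Delta$ stays unmarked during level $\Delta$, and that $B$ is heavy at this and all earlier levels. When step 2 ends, the cell of $s$ contains all of $B\cap U_\Delta$ and their records. By (E4), every active action has a record from $B$. No conflict remains, so every estimate is within $\Delta+\delta\le2\Delta$ of $Q^{\hat\pi}(s,a)$.

Consequently, an action deactivated at this level has $g(s,a)>\Delta$. By induction over the levels, a best action for $s$ is still active. Every surviving action therefore has $g(s,a)\le9\Delta$.

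*The function $e$.* Let $\Delta_B$ be the first level at which $B$ is not heavy, if there is one. Set $e(s)=\Delta_B$ on $B\cap U_{\Delta_B}$, and $e(s)=0$ on all other states. Each block contributes less than $\varepsilon/M$ to $\sum_sw(s)e(s)$.

Let $s\in B\cap U_\Delta$, and let $a$ be active for $s$ at the start of level $\Delta$. Put $\Delta'=\max\{\Delta,e(s)\}$. Then $B$ is heavy at all levels before $\Delta'$, and $s$ stayed unmarked during them. Either $\Delta'=H/2$, or $a$ survived level $2\Delta'$. In both cases $g(s,a)\le18\Delta'$.

This proves (a), and the upper bound in (b) for deactivated actions. The same argument with $\Delta=\ell/2$ covers the actions active at the end. For the lower bound, let $a$ be deactivated at level $\Delta$. If $\Delta>e(s)$, then $B$ is heavy up to that level and $g(s,a)>\Delta$. Otherwise $D'(s,a)-e(s)\le0$. For active actions $D'=0$, so the lower bound is immediate. ∎

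**Proof of Lemma 9.** Fix a phase and write $\alpha=\alpha(n)$. Since $P^-\le P$, we have $w(s)\le\max_\pi d_\pi(s)$. Hence $H\le\sum_s\kappa(s)\le HM(S+CA)$. The definitions of $\varepsilon$ and $x$ now give, for both runs of Cover,

$$HL^2\varepsilon=O(\alpha),\qquad\sum_sx(s)=O(n\alpha),\qquad\beta=O(\alpha).\tag{3}$$

Also $\varepsilon\ge H/\sqrt K$, so there are fewer than $L$ levels. By Lemma 8, each value of $\ell$ needs at most $L$ calls of Cluster per layer. The phase thus makes at most $HL^2$ calls.

Let $e(s)$ now denote the maximum of the functions in Lemma 8 over these calls, so that $\sum_sw(s)e(s)\le HL^2\varepsilon$. Put $v(s)=\ell(s)+e(s)$.

We have $\ell(s)\le\varepsilon+2u(s)$, with $u$ from the second run of Cover. Lemma 6, applied to the final model of the first run, gives

$$\mathbb E_\pi[e]\le3\sum_sw(s)e(s)+3H^2\,\mathbb E_\pi[z].$$

Apply Lemma 7 to both runs and use (3). For an absolute constant $c_0\ge1$,

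$$\mathbb E_\pi[v]\le\mathbb E_\pi[D]/200+c_0\alpha.$$

Take $c_1=200c_0$. The lemma holds in the first phase, where $D\equiv0$ and $\rho\ge H$. Suppose it holds in the current phase. Then

$$\mathbb E_\pi[v]\le\frac{R(\pi)+\rho}{100}\quad\text{for every }\pi.\tag{4}$$

Write $g_0(s)=g(s,\hat\pi(s))$, which is at most $18v(s)$ by Lemma 8(b). The performance difference identity (Kakade and Langford, 2002) reads

$$R(\pi)-R(\hat\pi)=\mathbb E_\pi[V^{\hat\pi}-Q^{\hat\pi}]=\mathbb E_\pi[g-g_0].$$

Taking $\pi=\pi^*$ and using (4) gives $R(\hat\pi)\le18\,\mathbb E_{\pi^*}[v]\le0.18\rho$. For general $\pi$, Lemma 8(b) and (4) give

$$R(\pi)\le0.18\rho+18\,\mathbb E_\pi[D']+0.18(R(\pi)+\rho),$$

$$\mathbb E_\pi[D']\le R(\pi)+19\,\mathbb E_\pi[v]\le1.19R(\pi)+0.19\rho.$$

Hence $R(\pi)\le22\,\mathbb E_\pi[D']+\rho/2$ and $\mathbb E_\pi[D']\le2R(\pi)+\rho/2$. Since $\alpha(2n)\ge\alpha(n)/2$, the lemma holds in the next phase. ∎

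**Proof of Theorem 10.** Charge $R(\pi_t)$ to an episode of Cover. Charge $R(\mu)$ to an episode of a pass, plus $V^*(s)-Q^{\hat\pi}(s,a)$ if it collects a return at $(s,a)$.

The expected regret of an episode is the expected sum of the nonnegative gaps $V^*-Q^*$ along it. In a pass, the steps taken by the policy drawn from $\mu$ contribute at most $R(\mu)$. The steps from $(s,a)$ onwards contribute $V^*(s)-Q^{\hat\pi}(s,a)$ in conditional expectation. So the expected charge bounds the expected regret.

Charges lie in $[0,2H]$. Over the first $K$ episodes, failure of the good event therefore contributes at most $2H$. We now work on the good event and fix a phase.

By Lemmas 7 and 9 and (3), the mixtures from both runs of Cover have $R(\mu)=O(\alpha)$. The two runs are thus charged $O(n\alpha)$.

Consider a pass at layer $h$ and level $\Delta$. Put $j=1$ for a sampling pass and $j=M$ for a splitting pass. Every participating state has $u(s)\le\ell(s)\le\Delta<H$. Therefore

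$$8ML\le q(s)\,m\le\frac{2L\kappa(s)\Delta}{\varepsilon}\cdot\frac{288H^2L^5}{\Delta^2}=\frac{x(s)}\Delta\le N(s).$$

Since $q(s)\ge M$, the pass requests at most $x(s)/(j\Delta)\le N(s)/j$ returns at $s$. By (E5), it lasts at most $9n/j$ episodes.

By Lemma 8(a), the extra charge for one return at $s$ is at most

$$V^*(s)-V^{\hat\pi}(s)+18e(s)+18\Delta.$$

Using (1), the total charge of the pass is at most

$$\frac{9n}jR(\mu)+\frac{4n}j\sum_{s\in\mathcal S_h}d_\mu(s)\big(V^*(s)-V^{\hat\pi}(s)+18e(s)\big)+\frac{18}j\sum_sx(s).\tag{5}$$

Let $\pi'$ follow $\mu$ before layer $h$ and $\pi^*$ from layer $h$ on. Then $R(\pi')\le R(\mu)$. The performance difference identity from layer $h$, together with (4), gives

$$\sum_{s\in\mathcal S_h}d_\mu(s)\big(V^*(s)-V^{\hat\pi}(s)\big)\le\mathbb E_{\pi'}[g_0]\le18\,\mathbb E_{\pi'}[v]=O(\alpha).$$

Likewise $\mathbb E_\mu[e]\le\mathbb E_\mu[v]=O(\alpha)$. With (3), expression (5) is $O(n\alpha/j)$.

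A call of Cluster has fewer than $L$ sampling passes and fewer than $M$ splitting passes, so it is charged $O(Ln\alpha)$. A phase has at most $HL^2$ calls. Summing over the powers of two $n\le K$ gives

$$\mathrm{Regret}(K)\le2H+\sum_nO\big(HL^3\,n\,\alpha(n)\big)=\tilde O\Big(H^3\sqrt{M(S+CA)K}+H^6S^2A\Big).\qquad∎$$
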